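# Between isotonic regression and entire monotonicity: graph coloring decides when least squares is minimax

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression on a $d$-dimensional lattice when the mixed differences of the regression function are nonnegative over a prescribed, downward closed family of sets of covariates. The smallest such family gives multivariate isotonic regression and the largest gives the entirely monotone regression of Fang, Guntuboyina and Sen. In both cases the least squares estimator (LSE) is minimax up to logarithmic factors. We determine for which families this remains true. Let $\alpha$ and $\rho$ be the integer and fractional packing numbers of the family. The worst-case rate of the LSE over lattices is optimal if and only if $\rho\le2$ or $\rho=\alpha$. In every other case a thresholding estimator is faster by a power of the sample size. When the family consists of the cliques of a graph, the LSE is therefore optimal for every subset of the covariates exactly when the graph is perfect. For a large class of individual lattices, optimality is equivalent to a weighted coloring condition. We also find the minimax exponent when all mixed differences of order at most $k$ are nonnegative, for every $k$ and $d$.

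## 1. Introduction

Suppose that a function $f^*:[0,1]^d\to\mathbb R$ is observed at the $n$ points of a rectangular lattice,
$$y_i=f^*(\mathbf x_i)+\xi_i,\qquad \xi_i\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2).$$
Univariate monotonicity has two well-studied extensions to this setting. The first asks that $f^*$ be nondecreasing in each coordinate. For bounded $f^*$ and $d\ge2$, the least squares estimator (LSE) then has risk $n^{-1/d}$ on the cubic lattice, up to logarithmic factors [2, 12]. The second, *entire monotonicity*, asks that the mixed difference over every set of coordinates be nonnegative. Fang, Guntuboyina and Sen [7] proved that the corresponding LSE has risk $n^{-2/3}$, again up to logarithmic factors. Both rates are minimax.

Many constraints lie between these two. One may know that some inputs of a production function reinforce each other, and know nothing about the remaining interactions. This paper addresses the question: "If only some of the mixed differences are known to be nonnegative, is least squares still rate optimal?" Since the answer is yes at both ends, one might expect it to be yes throughout. It turns out to depend on a combinatorial property of the constraints.

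Let $\mathcal K$ be the family of sets of coordinates whose mixed differences are constrained. We assume that it contains the singletons and is closed under taking nonempty subsets. Put
$$\rho=\max\Big\{\sum_{l=1}^d u_l:\ u_l\ge0,\ \sum_{l\in S}u_l\le1\text{ for all }S\in\mathcal K\Big\},\tag{1}$$
and let $\alpha$ be the same maximum over integer vectors. Our main results are as follows.

The worst-case risk of the LSE over lattices is $n^{-\gamma}$ up to logarithmic factors, where
$$\gamma=\min\Big\{\frac2{2+\rho},\frac1\rho\Big\}.\tag{2}$$
Theorem 4.1 shows that *this exponent is optimal if and only if $\rho\le2$ or $\rho=\alpha$*. Entire monotonicity has $\rho=1$ and isotonic regression has $\rho=\alpha=d$. In all other cases a Haar thresholding estimator attains $n^{-\gamma-\eta}$ for some $\eta>0$. Corollary 4.2 deduces a statistical characterization of perfect graphs.

Theorem 4.3 treats lattices of a given shape. For example, suppose that $f^*$ is monotone, and supermodular in each pair of coordinates that forms an edge of a graph $G$. If $G$ has three disjoint edges, then the LSE is rate optimal on the cubic lattice if and only if $G$ is bipartite.

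Finally, let $\mathcal K$ consist of all sets of size at most $k$. Theorem 4.5 shows that the minimax rate on the cubic lattice is, up to logarithmic factors,
$$n^{-2k/(2k+d)}\quad(d\le2k),\qquad\qquad n^{-(2k-1)/(d+2k-2)}\quad(d\ge2k).$$

The bounds for the LSE adapt known strategies, and we prove them so that the comparison is self-contained. The main contribution is the bound on the minimax risk. We show that if a function has nearly as many large Haar coefficients as its variation allows, then the positions of these coefficients produce a coloring of a graph.

Section 2 defines the function classes and Section 3 describes the estimators. The risk results are stated in Section 4 and compared with earlier work in Section 5. They are proved in Section 6, using lemmas that are proved in Section 7.

## 2. Partial entire monotonicity and its interaction graph

Write $[d]=\{1,\dots,d\}$, and $\mathbf a\preceq\mathbf b$ if $a_l\le b_l$ for all $l$. For a nonnegative vector $\mathbf u$, let $u(S)=\sum_{l\in S}u_l$ and $|\mathbf u|=u([d])$.

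For $\mathbf a\preceq\mathbf b$, put $S=\{l:a_l<b_l\}$. The *quasi-volume* of $f$ on $[\mathbf a,\mathbf b]$ is $\sum_{T\subseteq S}(-1)^{|T|}f(\mathbf a_T,\mathbf b_{T^c})$. We call $S$ the set of directions of the rectangle.

**Definition 2.1.** A *pattern* is a family $\mathcal K$ of nonempty subsets of $[d]$ that contains the singletons and is closed under taking nonempty subsets. The class $\mathcal F_{\mathcal K}$ consists of the functions whose quasi-volume is nonnegative on every rectangle with set of directions in $\mathcal K$. Its members with values in $[0,1]$ form the class $\mathcal F_{\mathcal K}(1)$.

For smooth $f$, the condition says that $\partial^{|S|}f/\prod_{l\in S}\partial x_l\ge0$ for $S\in\mathcal K$. Bounds on the range other than $[0,1]$ are handled by rescaling $\sigma$.

The *interaction graph* $G$ has vertex set $[d]$, and its edges are the pairs in $\mathcal K$. Each $S\in\mathcal K$ is a clique of $G$, and $\alpha$ is the independence number of $G$. Define
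$$\omega(\mathbf u)=\max_{S\in\mathcal K}u(S),\qquad \chi(\mathbf u)=\min\sum_r\max_{l\in U_r}u_l,$$
where the minimum is over partitions of $[d]$ into independent sets $U_1,U_2,\dots$ of $G$. The second quantity is the weighted chromatic number of Guan and Zhu [9]. The definitions give
$$\chi(\mathbf u)\ge\omega(\mathbf u)\ge|\mathbf u|/\rho,\qquad \chi(\mathbf u)\ge|\mathbf u|/\alpha.\tag{3}$$

As in [7], the design is $\{(i_1/n_1,\dots,i_d/n_d):0\le i_l<n_l\}$, where each $n_l\ge1$ and $n=\prod_ln_l\ge2$. We identify a design point with its index $\mathbf i$ and write $n_S=\prod_{l\in S}n_l$. Let $\Delta_lf(\mathbf i)=f(\mathbf i+\mathbf e_l)-f(\mathbf i)$ and $\Delta_S=\prod_{l\in S}\Delta_l$.

**Definition 2.2.** A *shape* is a vector $\mathbf u\succeq\mathbf 0$ with $|\mathbf u|=1$. A lattice has shape $\mathbf u$ if $n_l=\lceil N^{u_l}\rceil$ for some $N\ge1$, in which case $N\le n\le2^dN$. A shape is *saturated* if, for some $\theta\in(0,1/2)$,
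$$\omega(\mathbf u')\ge\omega(\mathbf u)-\theta\,(1-|\mathbf u'|)\qquad\text{for all }\mathbf 0\preceq\mathbf u'\preceq\mathbf u.\tag{4}$$

Condition (4) ensures that the finest scale of the lattice contributes most to the Gaussian width of the class. There are two main examples.

- A shape with $\omega(\mathbf u)=1/\rho$ exists by (1), and we call it *least favorable*. If $\rho>2$, it is saturated with $\theta=1/\rho$, by (3).
- If three disjoint sets of $\mathcal K$ attain $\omega(\mathbf u)$, then averaging over them gives (4) with $\theta=1/3$.

## 3. The two estimators and their computation

The LSE is
$$\hat f_{\mathcal K}\in\arg\min_{f\in\mathcal F_{\mathcal K}}\sum_{i=1}^n(y_i-f(\mathbf x_i))^2.$$
It has no tuning parameter and imposes no bound on $f$. An array is the restriction to the lattice of a member of $\mathcal F_{\mathcal K}$ if and only if $\Delta_Sf\ge0$, wherever defined, for all $S\in\mathcal K$. For sufficiency, extend the array as a step function: each relevant quasi-volume is then zero or a sum of such differences. The LSE is thus a quadratic program, and we work with arrays from now on. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the unnormalized Euclidean inner product and norm.

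The second estimator uses a Haar basis adapted to the boundary. In coordinate $l$, let $r\ge0$ be maximal with $2(2^r-1)\le n_l$. Working inward from each end of $\{0,\dots,n_l-1\}$, cut off intervals of lengths $1,2,\dots,2^{r-1}$. Fewer than $2^{r+1}$ points remain, and we split them according to the binary expansion of their number. This gives $O(\log(en_l))$ intervals. Each interval $I$ has length a power of two and satisfies
$$\min I+1\ge|I|,\qquad n_l-\max I\ge|I|.\tag{5}$$
A product $B=\prod_lB_l$ of such intervals is a *block*.

A *level* of $B$ is a vector $\mathbf j$ of nonnegative integers with $2^{j_l}\le|B_l|$. Cut each $B_l$ into $N_l=2^{(j_l-1)_+}$ equal intervals, and call their products the *cells* of $(B,\mathbf j)$. For a cell $Q$ and $l\in\operatorname{supp}\mathbf j$, let $h_l$ equal $-1$ on the lower half of the $l$th side of $Q$ and $+1$ on the upper half. As $B$, $\mathbf j$ and $Q$ vary, the arrays
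$$\psi_{\mathbf j,Q}=|Q|^{-1/2}\,\mathbf 1_Q\prod_{l\in\operatorname{supp}\mathbf j}h_l$$
form an orthonormal basis.

Let $\hat f_{\mathrm T}$ be obtained by soft thresholding the coefficients of $\mathbf y$ in this basis at $\sigma\sqrt{2\log n}$. This is the procedure of Donoho and Johnstone [5], applied in a tensor product basis as in Neumann [17]. It uses $\sigma$ but not $\mathcal K$. Projecting it onto $\mathcal F_{\mathcal K}$ restores the shape constraint and does not increase the loss.

## 4. Risk results

Define the worst-case and minimax risks on a lattice by
$$\mathcal R(\hat f)=\sup_{f^*\in\mathcal F_{\mathcal K}(1)}\frac1n\,\mathbb E\|\hat f-f^*\|^2,\qquad \mathfrak M=\inf_{\hat f}\mathcal R(\hat f).$$
Throughout, $\ell=\log(en)$. The positive constants $c,C$ depend only on $\mathcal K$, on $\sigma$, and on the shape when one is specified.

### 4.1. Risk results over all lattices

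The first result, proved in Section 6.3, concerns bounds that depend on the lattice only through $n$, as the upper bounds of [7] do.

**Theorem 4.1.** *Let $\mathcal K$ be any pattern and let $\gamma$ be given by (2).*

1. *On every lattice, $\mathcal R(\hat f_{\mathcal K})\le C\ell^Cn^{-\gamma}$. Along some sequence of lattices with $n\to\infty$, $\mathcal R(\hat f_{\mathcal K})\ge c\ell^{-C}n^{-\gamma}$.*
2. *If $\rho\le2$ or $\rho=\alpha$, then $\mathfrak M\ge cn^{-\gamma}$ along some sequence of lattices with $n\to\infty$.*
3. *If $\rho>\max\{2,\alpha\}$, there is $\eta>0$ such that $\mathcal R(\hat f_{\mathrm T})\le Cn^{-\gamma-\eta}$ on every lattice.*

Call the LSE *optimal over lattices* if no estimator has risk $O(n^{-\gamma-\eta})$ on all lattices for any $\eta>0$. By the theorem, this holds exactly when $\rho\le2$ or $\rho=\alpha$.

The LSE is always optimal over lattices when $d\le3$, since a single edge then forces $\rho\le2$. It can fail when $d=4$. If $\mathcal K$ consists of the singletons and the three pairs in $\{1,2,3\}$, then $\rho=5/2$ and $\alpha=2$.

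**Corollary 4.2.** *Let $G$ be a graph on $[d]$. For nonempty $A\subseteq[d]$, let $\mathcal K_A$ be the pattern on $A$ formed by the cliques of the induced graph $G[A]$. The LSE is optimal over lattices for every $\mathcal K_A$ if and only if $G$ is perfect.*

*Proof.* Lovász [16] proved that $G$ is perfect if and only if $|A|\le\alpha_A\omega_A$ for all $A$, where $\alpha_A$ and $\omega_A$ are the independence and clique numbers of $G[A]$. In particular, complements of perfect graphs are perfect. So if $G$ is perfect, $A$ is covered by $\alpha_A$ cliques, which gives $\rho(\mathcal K_A)=\alpha_A$.

If $G$ is not perfect, some $A$ has $\rho(\mathcal K_A)\ge|A|/\omega_A>\alpha_A$. This $G[A]$ is not complete, so $\alpha_A\ge2$. Now apply Theorem 4.1. ∎

### 4.2. Risk results for a lattice of given shape

Optimality over lattices does not imply optimality on each lattice. The next result, proved in Section 6.2, gives the exact criterion for every saturated shape.

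**Theorem 4.3.** *Let $\mathbf u$ be saturated. The following hold on all sufficiently large lattices of shape $\mathbf u$.*

1. *$c\ell^{-C}n^{-\omega(\mathbf u)}\le\mathcal R(\hat f_{\mathcal K})\le C\ell^Cn^{-\omega(\mathbf u)}$.*
2. *If $\chi(\mathbf u)=\omega(\mathbf u)$, then $\mathfrak M\ge cn^{-\omega(\mathbf u)}$.*
3. *If $\chi(\mathbf u)>\omega(\mathbf u)$, then $\mathcal R(\hat f_{\mathrm T})\le Cn^{-\omega(\mathbf u)-\eta}$, where $\eta>0$ depends only on $\mathcal K$ and $\mathbf u$.*

Taking $\mathbf u=(1/d,\dots,1/d)$ gives the following.

**Corollary 4.4.** *Let $k$ be the largest size of a set in $\mathcal K$, and suppose that $\mathcal K$ contains three disjoint sets of this size. On the cubic lattice, the LSE has worst-case risk $n^{-k/d}$ up to logarithmic factors. It is minimax up to logarithmic factors if and only if $G$ is $k$-colorable.*

For instance, start with the edges of any graph $H$. Add nine new covariates, forming three disjoint triples that belong to $\mathcal K$. The LSE is then minimax on the cubic lattice exactly when $H$ is 3-colorable, so deciding whether it is minimax is NP-hard.

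### 4.3. Risk results for monotonicity of order $k$

The pattern $\{S:1\le|S|\le k\}$ is the analogue for functions of Choquet's monotonicity of order $k$ [3]. Here the gap can be computed. The proof is in Section 6.4.

**Theorem 4.5.** *Let $\mathcal K=\{S:1\le|S|\le k\}$, where $1\le k\le d$. On the cubic lattice,*
$$cn^{-\beta}\le\mathfrak M\le\mathcal R(\hat f_{\mathrm T})\le C\ell^Cn^{-\beta},\qquad \beta=\begin{cases}\dfrac{2k}{2k+d},&d\le2k,\\[2mm]\dfrac{2k-1}{d+2k-2},&d>2k.\end{cases}$$

This pattern has $\rho=d/k$, and the cubic shape is least favorable. For $d>2k$, the LSE has exponent $k/d$ by Theorem 4.3, and
$$\beta-\frac kd=\frac{(k-1)(d-2k)}{d\,(d+2k-2)}.$$
So the LSE is suboptimal exactly when $2\le k<d/2$. The theorem also shows that $\rho$ does not determine the minimax rate. When $d=3k$, the LSE has exponent $1/3$ for every $k$, while $\beta=(2k-1)/(5k-2)$ increases from $1/3$ towards $2/5$.

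We close this section with the idea behind part 3 of Theorems 4.1 and 4.3. The sign constraints bound the $\ell_1$ norm of the Haar coefficients at each level. On a saturated lattice, this bound gives the rate of the LSE. The minimax risk can be that large only if the bound is nearly attained by oscillations of almost constant height. The positions of such oscillations form an antichain in a strong sense that depends on $G$. Lemma 6.4 shows that such an antichain can have nearly maximal size only if $G$ has a suitable coloring.

## 5. On the optimality of least squares for large classes

Least squares can be suboptimal when the entropy integral of the class diverges (Birgé and Massart [1]). This happens for convex regression when $d\ge5$ (Kur, Gao, Guntuboyina and Sen [15]). Isotonic regression is a well-known exception. Its entropy integral diverges polynomially for $d\ge3$ (Gao and Wellner [8]), and yet Han, Wang, Chatterjee and Samworth [12] proved that the LSE is nearly minimax. Deng and Zhang [4] studied general lattices, and Han [11] proved optimality for other problems with a set structure.

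Theorem 4.1 gives a converse for mixed difference constraints. When $\rho>2$, the LSE is optimal over lattices only if the model contains an ordinary isotonic regression, in $\alpha$ of the covariates, that is already as hard as the whole model.

The case $d=k=2$ is closely related to the Monge matrices of Hütter, Mao, Rigollet and Robeva [13]. Ki and Guntuboyina [14] use a hierarchy in which interactions above a given order *vanish*. In $\mathcal F_{\mathcal K}$ they are unrestricted, so the class is much larger.

Fang, Guntuboyina and Sen [7, Section 5] explain the rate $n^{-2/3}$ by regarding entire monotonicity as smoothness of order $d$. For monotonicity of order $k$, the same reasoning predicts $n^{-2k/(2k+d)}$. Theorem 4.5 confirms this prediction for $k\ge d/2$ and refutes it otherwise.

They also show that entire monotonicity and bounded Hardy–Krause variation lead to the same exponent. This parallel fails in the situation of Theorem 4.3(3). Consider the arrays with values in $[0,1]$ such that
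$$\frac{n_S}n\sum_{\mathbf i}|\Delta_Sf(\mathbf i)|\le2^d\qquad\text{for all }S\in\mathcal K.$$
This variation class contains $\mathcal F_{\mathcal K}(1)$. For small $c$, it also contains every $\{0,c\}$-valued array supported on a fixed set of $\lceil n^{1-\omega(\mathbf u)}\rceil$ points. Its minimax risk is therefore at least of order $n^{-\omega(\mathbf u)}$. The signs of the differences are then worth a power of $n$ more than the variation bounds that they imply.

Some questions remain open. The value of $\eta$ given by the proof is small, and outside Theorem 4.5 we do not determine the minimax exponent in the cases where the LSE is suboptimal. We have not optimized logarithmic factors, and we do not treat random designs.

## 6. Proofs of risk results

### 6.1. Preliminaries

Fix a block $B$, a level $\mathbf j$ and an array $f$. For a cell $Q$ and $T\subseteq\operatorname{supp}\mathbf j$, put
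$$D_T(Q)=\frac1{|Q|}\sum_{\mathbf i\in Q}f(\mathbf i)\prod_{l\in T}h_l(i_l),\qquad a_Q=|D_{\operatorname{supp}\mathbf j}(Q)|.$$
Then $|\langle f,\psi_{\mathbf j,Q}\rangle|=|Q|^{1/2}a_Q$. Let $m_1$ and $m_2$ be the averages of $a_Q$ and $a_Q^2$ over the cells. There are at most $2^{|\mathbf j|}\le|B|$ cells, so
$$\sum_Q|\langle f,\psi_{\mathbf j,Q}\rangle|\le(2^{|\mathbf j|}|B|)^{1/2}m_1,\qquad\sum_Q\langle f,\psi_{\mathbf j,Q}\rangle^2=|B|\,m_2.\tag{6}$$
The number of pairs $(B,\mathbf j)$ is at most $C\ell^{2d}$. Write $\operatorname{osc}_Bf=\max_Bf-\min_Bf$.

**Lemma 6.1.** *Let $f\in\mathcal F_{\mathcal K}$, and let $T\in\mathcal K$ be contained in $\operatorname{supp}\mathbf j$.*

(a) *$a_Q\le D_T(Q)$.*

(b) *The sum of $D_T(Q)$ over the cells with given sides outside $T$ is at most $\operatorname{osc}_Bf$.*

(c) *If $l\notin T$ and $T\cup\{l\}\in\mathcal K$, then $D_T(Q)$ does not decrease when the $l$th side of $Q$ is moved up.*

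*Consequently $m_1\le2^{d-\omega(\mathbf j)}\operatorname{osc}_Bf$ when $\mathbf j\ne\mathbf 0$.*

**The LSE.** Let $f^*\in\mathcal F_{\mathcal K}(1)$ and $v=\hat f_{\mathcal K}-f^*$. The LSE is a projection onto a convex set containing $f^*$. Hence $\|v\|^2\le\langle\xi,v\rangle$ and $\|v\|\le\|\xi\|$. Put
$$R=\sqrt n+2\|\xi\|,\qquad\lambda=\max_{B,\mathbf j,Q}|\langle\xi,\psi_{\mathbf j,Q}\rangle|,$$
so that $\mathbb ER^2\le Cn$ and $\mathbb E\lambda^2\le C\ell$.

As in [2, 7], monotonicity controls the fit on each block. By (5), at least $|B|$ design points dominate the top corner of $B$. Thus $\max_B\hat f_{\mathcal K}\le1+\|v\|/|B|^{1/2}$, and similarly $\min_B\hat f_{\mathcal K}\ge-\|v\|/|B|^{1/2}$. So $|B|^{1/2}\operatorname{osc}_B\hat f_{\mathcal K}\le R$. Lemma 6.1 and (6) give
$$\sum_Q|\langle f,\psi_{\mathbf j,Q}\rangle|\le CR\,2^{|\mathbf j|/2-\omega(\mathbf j)}\qquad\text{for }f\in\{f^*,\hat f_{\mathcal K}\}.\tag{7}$$
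For $\mathbf j=\mathbf 0$, this holds because $\|f\|\le R$. Expanding $\langle\xi,v\rangle$ in the basis yields
$$\|v\|^2\le C\lambda\ell^{2d}\max_{\mathbf j}\min\big\{2^{|\mathbf j|/2}\|v\|,\ R\,2^{|\mathbf j|/2-\omega(\mathbf j)}\big\}.\tag{8}$$

On a lattice of saturated shape $\mathbf u$, we may apply (4) with $u'_l=(j_l-1)_+/\log_2N$. For every level, this gives
$$(2^{|\mathbf j|}/n)^{1/2}\,2^{-\omega(\mathbf j)}\le Cn^{-\omega(\mathbf u)}(2^{|\mathbf j|}/n)^{1/2-\theta}.\tag{9}$$

**The thresholding estimator.** By [5, Theorem 1],
$$\mathbb E\|\hat f_{\mathrm T}-f^*\|^2\le(2\log n+1)\Big(\sigma^2+\sum_\psi\min\{\langle f^*,\psi\rangle^2,\sigma^2\}\Big).$$
Since $\min\{t^2,\sigma^2\}\le\sigma|t|$, Lemma 6.1 and (6) imply
$$\frac1n\mathbb E\|\hat f_{\mathrm T}-f^*\|^2\le C\ell^{2d+1}\bigg(\frac1n+\max_{B,\mathbf j}\min\Big\{\frac{2^{|\mathbf j|}}n,\ \Big(\frac{2^{|\mathbf j|}}n\Big)^{1/2}2^{-\omega(\mathbf j)},\ m_2\Big\}\bigg),\tag{10}$$
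where $m_2$ is computed from $f^*$.

Since $a_Q\le1$ for $f^*$, we always have $m_2\le m_1\le C2^{-\omega(\mathbf j)}$. The key step is to improve this bound.

**Proposition 6.2.** *Let $\mathbf u$ be a shape with $\chi(\mathbf u)>\omega(\mathbf u)$. There is $\eta_0\in(0,1)$ such that*
$$m_2\le C\,2^{-(\omega(\mathbf u)+\eta_0)|\mathbf j|}$$
*for every $f\in\mathcal F_{\mathcal K}(1)$, every block of every lattice, and every level $\mathbf j\ne\mathbf 0$ with $\big\|\mathbf j/|\mathbf j|-\mathbf u\big\|_1\le\eta_0$.*

The proof, in Section 7.3, rests on the following notion.

**Definition 6.3.** Let $H$ be a graph on $A\subseteq[d]$. A set $E\subseteq\prod_{l\in A}[N_l]$ is an *$H$-antichain* if the following holds. Whenever $\mathbf z,\mathbf z'\in E$ and $z'_l>z_l$, there is a vertex $s\neq l$, not adjacent to $l$, with $z'_s<z_s$.

If $H$ has no edges, this is an ordinary antichain.

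**Lemma 6.4.** *Let $S$ be a nonempty clique of $H$, and let $1\le M\le\min_lN_l$ be an integer. Suppose that there is no proper coloring $\operatorname{col}:A\to S$ of $H$ such that $N_l\le M^2N_{\operatorname{col}(l)}$ for all $l$. Then every $H$-antichain satisfies*
$$|E|\le C_d\,M^{-2^{-d}}\prod_{l\in A\setminus S}N_l.$$

**Minimax lower bounds.** All of these come from one hypercube lemma.

**Lemma 6.5.** *Let $f_0\in\mathcal F_{\mathcal K}$ take values in $[1/4,3/4]$. Consider $K$ disjoint rectangles in the lattice, each with side lengths $p_1,\dots,p_d$. Put $p_S=\prod_{l\in S}p_l$ and $P=p_{[d]}$. Suppose that for each $S\in\mathcal K$,*
$$\Delta_Sf_0(\mathbf i)\ge\frac{c_0}{p_S\sqrt P}$$
*whenever this difference involves a point of one of the rectangles. Then $\mathfrak M\ge cK/n$, where $c$ depends only on $c_0$, $d$ and $\sigma$.*

### 6.2. Proof of Theorem 4.3

**Part 1, upper bound.** By (8) and (9), $\|v\|^2\le C\lambda\ell^{2d}R\,n^{1/2-\omega(\mathbf u)}$. Take expectations and use the Cauchy–Schwarz inequality.

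**Part 1, lower bound.** We follow the strategy of [15]. The true function will be one at which the class is thin, but which is close to a function at which the class is thick.

Discard the coordinates with $u_l=0$, which have $n_l=1$, and put $\epsilon=N^{-\omega(\mathbf u)}$. There are two distinct sets $S,S'\in\mathcal K$ with $u(S)=u(S')=\omega(\mathbf u)$. Otherwise, slightly lowering a coordinate of the unique maximizer would contradict (4). Both sets are maximal in $\mathcal K$, because all $u_l$ are now positive. We have $n_S,n_{S'}\ge1/\epsilon$, and $n_T\le2^d/\epsilon$ for all $T\in\mathcal K$. Define $\Lambda$ and $\delta$ by
$$\Lambda^{1/2-\theta}=\ell^{2d+1},\qquad\delta=\Lambda^{-1/2}\ell^{-2d-1}.$$

*Step 1: the true function.* Let
$$g_0(\mathbf i)=\sum_{F\text{ maximal in }\mathcal K}\ \prod_{l\in F}(1+i_l/n_l).$$
Then $1\le g_0\le4^d$. Also $\Delta_Tg_0\ge1/n_T$ for $T\in\mathcal K$, with equality when $T$ is maximal.

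Choose a smooth 1-periodic function $w\ge-1$ of mean zero that equals $-1$ outside the $\delta$-neighborhood of $\mathbb Z$. Let $W$ be the periodic function of mean zero with $W^{(|S|)}=w$. Since $\int_0^1|w|\le2$, we have $|W^{(r)}|\le2$ for $0\le r<|S|$. Put
$$\varphi(\mathbf i)=\sum_{l\in S}\frac{i_l}{\sqrt{n_l}},\qquad g_1=n_S^{-1/2}\,W\circ\varphi,\qquad f^*=\kappa(g_0+g_1),$$
where $\kappa\le4^{-d-1}$ is a constant chosen below.

If $T\not\subseteq S$, then $\Delta_Tg_1=0$. If $T\subseteq S$, then $\Delta_Tg_1(\mathbf i)$ is $(n_Sn_T)^{-1/2}$ times a weighted average of $W^{(|T|)}$ over $[\varphi(\mathbf i),\varphi(\mathbf i)+\sum_{l\in T}n_l^{-1/2}]$. This is at least $-1/n_T$ once all $n_l\ge4$. Moreover $|g_1|\le2\sqrt\epsilon$. Hence $f^*\in\mathcal F_{\mathcal K}(1)$ for large $N$.

Let $Z_t=\{\mathbf i:\operatorname{dist}(\varphi(\mathbf i),\mathbb Z)\le t\}$. For large $N$,
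$$\Delta_Sf^*=0\text{ outside }Z_{2\delta},\qquad\Delta_{S'}f^*\le\epsilon,\qquad|Z_{5\delta}|\le C\delta n.\tag{11}$$
The last bound follows by counting along lines in a direction $l\in S$.

*Step 2: the fit is correlated with the noise.* The array $f'=\kappa(g_0+4^{-d}\epsilon\operatorname{sign}\xi)$ belongs to $\mathcal F_{\mathcal K}$, and $|f'-f^*|\le3\kappa\sqrt\epsilon$ at every point. The LSE fits the data at least as well as $f'$, so
$$2\langle\xi,v\rangle\ge2\langle\xi,f'-f^*\rangle-\|f'-f^*\|^2.$$
The right side has expectation at least $(2\cdot4^{-d}\kappa\sigma\sqrt{2/\pi}-9\kappa^2)\epsilon n$. For a small enough $\kappa$, depending only on $d$ and $\sigma$, we obtain
$$\mathbb E\langle\xi,\hat f_{\mathcal K}\rangle=\mathbb E\langle\xi,v\rangle\ge c\epsilon n.\tag{12}$$

*Step 3: this forces a large error.* We bound $\Sigma=\sum_Q|\langle\hat f_{\mathcal K},\psi_{\mathbf j,Q}\rangle|$ for each $(B,\mathbf j)$. If $2^{|\mathbf j|}\le n/\Lambda$, then (7) and (9) give
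$$\Sigma\le CR\sqrt n\,\epsilon\,\ell^{-2d-1}.$$

Suppose that $2^{|\mathbf j|}>n/\Lambda$. Then $|B_l|\ge2^{j_l}\ge n_l/\Lambda$ for every $l$. Each cell has sides of length at most $2\Lambda$ and contains at most $2^d\Lambda$ points. Put $p_l=\lfloor\delta\sqrt{n_l}/d\rfloor$. For large $N$, all $j_l\ge1$ and $2\Lambda\le p_l\le|B_l|-1$. By (5), there are at least $p_l$ indices on each side of $B_l$. A displacement of at most $p_l$ in each coordinate changes $\varphi$ by at most $\delta$.

For $T\in\{S,S'\}$, let $\mu_T(Y)=\sum_{\mathbf i\in Y}\Delta_T\hat f_{\mathcal K}(\mathbf i)$, and define $\mu_T^*$ from $f^*$ in the same way. Both are nonnegative measures. Let $\Pi$ be the set of integer vectors $\mathbf k$ supported on $T$ with $0\le k_l<p_l$. The sum $\sum_{\mathbf k\in\Pi}\Delta_Tv(\mathbf i+\mathbf k)$ telescopes to a signed sum of $2^{|T|}$ values of $v$. Hence, for $Y\subseteq B$,
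$$|\Pi|\,\mu_T(Y)\le\sum_{\mathbf i\in Y-\Pi}\mu_T(\mathbf i+\Pi)\le|\Pi|\,\mu_T^*(Y-\Pi+\Pi)+2^d\sqrt n\,\|v\|.\tag{13}$$
Here $|\Pi|\ge c\delta^d\epsilon^{-1/2}$.

Let $Y$ be the union of the cells that miss $Z_{3\delta}$, and let $Y'=B\setminus Y\subseteq Z_{4\delta}$. Then $Y-\Pi+\Pi$ misses $Z_{2\delta}$, and $Y'-\Pi+\Pi\subseteq Z_{5\delta}$. We have $a_Q\le D_T(Q)\le\mu_T(Q)$, because $2^{|T|}D_T(Q)$ is an average of quasi-volumes of rectangles inside $Q$. Use $T=S$ on $Y$ and $T=S'$ on $Y'$. By (11) and (13),
$$\Sigma\le C\Lambda^{1/2}\big(\mu_S(Y)+\mu_{S'}(Y')\big)\le C\Lambda^{1/2}\big(\delta\epsilon n+\delta^{-d}\sqrt{\epsilon n}\,\|v\|\big).$$

Multiply the bounds on $\Sigma$ by $\lambda$, sum over $(B,\mathbf j)$ and take expectations. Comparison with (12) gives
$$c\le C\ell^{-1/2}+C\ell^{2d+1/2}\Lambda^{1/2}\delta^{-d}\Big(\frac{\mathbb E\|v\|^2}{\epsilon n}\Big)^{1/2}.$$
Since $\Lambda$ and $1/\delta$ are fixed powers of $\ell$, we conclude that $\mathbb E\|v\|^2/n\ge c\ell^{-C}\epsilon$ for large $n$.

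**Part 2.** We prove that for every shape, saturated or not,
$$\mathfrak M\ge cn^{-\chi(\mathbf u)}.\tag{14}$$
The construction is a product of the antichain constructions in [12].

Let $U_1,U_2,\dots$ attain $\chi(\mathbf u)$. The sum $i(U_r)=\sum_{l\in U_r}i_l$ takes at most $d\max_{l\in U_r}n_l$ values. Let $t_r$ be its most frequent value. Then $E=\{\mathbf i:i(U_r)=t_r\text{ for all }r\}$ has at least $cn^{1-\chi(\mathbf u)}$ points.

Let $\phi(t)$ equal $1/3$, $2/3$ or $1$ according as $t<0$, $t=0$ or $t>0$, and put
$$f_0(\mathbf i)=\frac14+\frac12\prod_r\phi\big(i(U_r)-t_r\big).$$
A set $S\in\mathcal K$ meets each $U_r$ at most once. So $\Delta_Sf_0$ is half a product of values and increments of $\phi$. It is nonnegative, and it is at least $3^{-d}/2$ whenever it involves a point of $E$. Lemma 6.5, with the points of $E$ as rectangles, gives (14).

**Part 3.** Take $\eta_0$ from Proposition 6.2, and consider the minimum in (10).

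If $2^{|\mathbf j|}\le n^{1-\eta_0/4}$, then by (9) its second term is at most $Cn^{-\omega(\mathbf u)-(1/2-\theta)\eta_0/4}$.

Otherwise, $j_l\le u_l\log_2n+1$ implies that, for large $n$,
$$\big\|\mathbf j/|\mathbf j|-\mathbf u\big\|_1=2\sum_l\big(j_l/|\mathbf j|-u_l\big)_+\le\frac{\eta_0/2}{1-\eta_0/4}+\frac{2d}{|\mathbf j|}\le\eta_0.$$
The proposition then gives
$$m_2\le Cn^{-(1-\eta_0/4)(\omega(\mathbf u)+\eta_0)}\le Cn^{-\omega(\mathbf u)-\eta_0/2}.$$
The term $1/n$ in (10) is negligible, because $\mathbf u'=\mathbf 0$ in (4) gives $\omega(\mathbf u)<1/2$. The logarithmic factor is absorbed by decreasing $\eta$. ∎

### 6.3. Proof of Theorem 4.1

**Part 1.** Insert $\omega(\mathbf j)\ge|\mathbf j|/\rho$ in (8). If $\rho\ge2$, the second term of the minimum is at most $Rn^{1/2-1/\rho}$. Taking expectations gives the upper bound.

If $\rho<2$, bound the minimum by the geometric mean with weights $1-\rho/2$ and $\rho/2$. This mean is at most $\|v\|^{1-\rho/2}R^{\rho/2}$, so
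$$\|v\|^2\le C\ell^C(\lambda^2)^{2/(2+\rho)}(R^2)^{\rho/(2+\rho)}.$$
Hölder's inequality gives the upper bound in this case.

The lower bound follows from part 2 if $\rho\le2$. If $\rho>2$, it follows from Theorem 4.3(1) with a least favorable shape.

**Part 2.** Suppose that $\rho\le2$, so that $\gamma=2/(2+\rho)$. Take a lattice of any least favorable shape $\mathbf u$, and let
$$f_0(\mathbf i)=\frac14+2^{-d-1}\prod_l(1+i_l/n_l),\qquad p_l=\lceil N^{\gamma u_l}\rceil.$$
For $S\in\mathcal K$,
$$p_S\,\Delta_Sf_0\ge c\,p_S/n_S\ge cN^{-(1-\gamma)/\rho}=cN^{-\gamma/2}\ge cP^{-1/2}.$$
The lattice contains at least $2^{-d}n/P$ disjoint rectangles with these side lengths. Lemma 6.5 gives $\mathfrak M\ge c/P\ge cn^{-\gamma}$.

If $\rho=\alpha>2$, let $\mathbf u$ be uniform on a largest independent set. Then $\chi(\mathbf u)=1/\alpha=\gamma$, and (14) applies.

**Part 3.** We claim that for some $\eta_1>0$,
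$$m_2\le C2^{-(1/\rho+\eta_1)|\mathbf j|}\qquad\text{for all }f\in\mathcal F_{\mathcal K}(1)\text{ and all }(B,\mathbf j).\tag{15}$$
The case $\mathbf j=\mathbf 0$ is trivial. The set of shapes is compact, so it is enough to prove such a bound for $\mathbf j/|\mathbf j|$ in a neighborhood of each shape $\mathbf u$.

If $\omega(\mathbf u)>1/\rho$, use $m_2\le C2^{-\omega(\mathbf j)}$ and the continuity of $\omega$. If $\omega(\mathbf u)=1/\rho$, then (3) gives $\chi(\mathbf u)\ge1/\alpha>\omega(\mathbf u)$, and Proposition 6.2 applies. This proves (15).

With $x=2^{|\mathbf j|}/n$, the minimum in (10) is now at most
$$Cn^{-1/\rho}\min\{x^{1/2-1/\rho},\ n^{-\eta_1}x^{-1/\rho-\eta_1}\}.$$
The first expression in braces increases with $x$ and the second decreases. They agree at $x=n^{-\eta_1/(1/2+\eta_1)}$. Since $\rho>2$, their common value is a negative power of $n$, and the result follows. ∎

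### 6.4. Proof of Theorem 4.5

**The case $d\le2k$.** The cubic shape is least favorable, so the lower bound was proved in Section 6.3. With $x=2^{|\mathbf j|}/n$, the minimum in (10) is at most $\min\{x,\,n^{-k/d}x^{1/2-k/d}\}\le n^{-2k/(2k+d)}$. This gives the upper bound.

**The case $d>2k$, upper bound.** Let $\mathbf j\ne\mathbf 0$. Let $S$ index its $k$ largest entries and $T$ its next $k-1$ largest entries, omitting zero entries from both sets.

Suppose that $T\neq\varnothing$. Let $Q^\uparrow$ be obtained from $Q$ by moving its sides in $S$ to their highest positions in $B$. Since $|T|\le k-1$, Lemma 6.1(a) and (c) give $a_Q\le D_T(Q^\uparrow)$. This bound does not depend on the sides $Q_S$. With the sides outside $S\cup T$ fixed, Lemma 6.1(b) gives
$$\sum_{Q_T}\sum_{Q_S}a_Q^2\le\sum_{Q_T}D_T(Q^\uparrow)\sum_{Q_S}D_S(Q)\le1.$$
Therefore
$$m_2\le C2^{-j(S)-j(T)}\le C2^{-(2k-1)|\mathbf j|/d}.$$
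If $T=\varnothing$, the same bound follows from $m_2\le m_1$. With $b=2^{|\mathbf j|/d}$, the minimum in (10) is at most
$$C\min\{n^{-1/2}b^{d/2-k},\ b^{-(2k-1)}\}\le Cn^{-(2k-1)/(d+2k-2)}.$$

**The case $d>2k$, lower bound.** Let $m=n^{1/d}$ and $p=\lceil m^{(2k-2)/(d+2k-2)}\rceil$. Consider the cubes $p\mathbf z+\{0,\dots,p-1\}^d$ with $0\le z_l<\lfloor m/p\rfloor$. For some $t$, at least $\lfloor m/p\rfloor^{d-1}/d$ of them have $|\mathbf z|=t$, and we keep these. Put $x_0=pt-2dp$ and
$$\Phi(x)=(x-x_0)_+^k-(x-x_0-4dp)_+^k,\qquad f_0(\mathbf i)=\frac14+\frac{\Phi(|\mathbf i|)}{8dkp\,(3dm)^{k-1}}.$$
The derivatives of $\Phi$ up to order $k$ are nonnegative, so $f_0\in\mathcal F_{\mathcal K}$. Since $|\mathbf i|-x_0\le3dm$, its values lie in $[1/4,3/4]$.

A difference that involves a point of a kept cube evaluates $\Phi$ only on $[x_0+dp,x_0+4dp]$. On this interval, $\Phi^{(r)}\ge p^{k-r}$ almost everywhere for $r\le k$. For such differences,
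$$p^{|S|}\Delta_Sf_0\ge c(p/m)^{k-1}\ge cp^{-d/2}.$$
Lemma 6.5 gives $\mathfrak M\ge c(m/p)^{d-1}/n\ge cn^{-\beta}$. ∎

## 7. Proofs of technical lemmas

### 7.1. Proof of Lemma 6.1

Fix the coordinates $\mathbf i_{T^c}$. The sum of $f\prod_{l\in T}h_l$ over $\mathbf i_T\in Q_T$ is a sum of $2^{-|T|}|Q_T|$ quasi-volumes with directions $T$, so it is nonnegative. Multiplying by the remaining signs and summing over $\mathbf i_{T^c}$ gives (a).

Each of these quasi-volumes is at most that of $Q_T\times\{\mathbf i_{T^c}\}$. Summed over $Q_T$, the latter are at most the quasi-volume of $B_T\times\{\mathbf i_{T^c}\}$, which is at most $2^{|T|}\operatorname{osc}_Bf$. This gives (b).

Moving a rectangle with directions $T$ up in coordinate $l$ adds to its quasi-volume a quasi-volume with directions $T\cup\{l\}$. This gives (c).

For the last assertion, choose $T\in\mathcal K$ inside $\operatorname{supp}\mathbf j$ with $j(T)=\omega(\mathbf j)$. The sum in (b) then has $2^{\omega(\mathbf j)-|T|}$ terms. ∎

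### 7.2. Proof of Lemma 6.4

Let $T=A\setminus S$. It is nonempty, since otherwise the identity would be a coloring of the excluded kind.

*Step 1: $E$ is the graph of a nonincreasing map.* All non-neighbors of a vertex of $S$ lie in $T$. So for $\mathbf z,\mathbf z'\in E$, the relation $\mathbf z'_T\succeq\mathbf z_T$ implies $\mathbf z'_S\preceq\mathbf z_S$. In particular, $\mathbf z_T$ determines $\mathbf z_S$. Thus
$$E=\{(\mathbf x,\phi(\mathbf x)):\mathbf x\in X\}$$
for some $X\subseteq\prod_{l\in T}[N_l]$, where each component $\phi_s$, $s\in S$, is nonincreasing on $X$.

*Step 2: removing a small set.* For $l\in T$, cut $[N_l]$ into consecutive intervals of length $M$, the last possibly shorter. Call their products *cubes*. There are at most $2^dM^{-|T|}\prod_{l\in T}N_l$ of them.

An *$l$-segment* is the intersection of a cube with a line in direction $l$. Call it *bad* if, for some $s\in S$ with $N_l>M^2N_s$, the function $\phi_s$ is not constant on the points of $X$ in the segment.

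On a line, $\phi_s$ is monotone and takes at most $N_s$ values. It is therefore nonconstant on at most $N_s$ segments of the line. When $N_l>M^2N_s$, these segments contain at most $MN_s<N_l/M$ points. So the bad segments cover at most $d^2M^{-1}\prod_{l\in T}N_l$ points in all. Let $X'$ be the set of points of $X$ that lie on no bad segment.

*Step 3: a box in $X'$ produces a coloring.* Suppose that some cube contains a set $\prod_{l\in T}\{x_l^-,x_l^+\}\subseteq X'$ with $x_l^-<x_l^+$ for all $l$. For $J\subseteq T$, let $\mathbf x^J$ be the point with coordinates $x_l^-$ for $l\in J$ and $x_l^+$ for $l\notin J$.

Fix $l\in T$, and let $\Gamma(l)$ be its set of neighbors in $T$. In passing from $\mathbf x^{\{l\}}$ to $\mathbf x^{\Gamma(l)}$, coordinate $l$ increases and the coordinates of its non-neighbors in $T$ stay fixed. By Definition 6.3, some $s\in S$ that is not adjacent to $l$ has $\phi_s(\mathbf x^{\Gamma(l)})<\phi_s(\mathbf x^{\{l\}})$. Set $\operatorname{col}(l)=s$. For $J\subseteq\Gamma(l)$ we have $\mathbf x^J\succeq\mathbf x^{\Gamma(l)}$, so Step 1 gives
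$$\phi_{\operatorname{col}(l)}(\mathbf x^J)<\phi_{\operatorname{col}(l)}(\mathbf x^{\{l\}})\qquad\text{for all }J\subseteq\Gamma(l).\tag{16}$$

If adjacent vertices $l,l'\in T$ had the same color $s$, then (16) would give both
$$\phi_s(\mathbf x^{\{l'\}})<\phi_s(\mathbf x^{\{l\}})\qquad\text{and}\qquad\phi_s(\mathbf x^{\{l\}})<\phi_s(\mathbf x^{\{l'\}}).$$
This is impossible. Setting $\operatorname{col}(s)=s$ for $s\in S$, we obtain a proper coloring of $H$.

Taking $J=\varnothing$ in (16) shows that $\phi_{\operatorname{col}(l)}$ is not constant on the $l$-segment through $\mathbf x^\varnothing$. This segment is not bad, so $N_l\le M^2N_{\operatorname{col}(l)}$. The coloring therefore contradicts the hypothesis, and no cube contains such a box.

*Step 4: counting.* We finish with the argument of Erdős's box theorem [6]. Put $r=|T|$, and suppose that $X'$ has $\nu M^r$ points in some cube. Applying the Cauchy–Schwarz inequality once in each coordinate shows that at least $\nu^{2^r}M^{2r}$ pairs $(\mathbf x,\mathbf x')$ in the cube satisfy $\prod_l\{x_l,x_l'\}\subseteq X'$.

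By Step 3, every such pair has $x_l=x_l'$ for some $l$. There are at most $rM^{2r-1}$ pairs of that kind. Hence $\nu\le(r/M)^{2^{-r}}\le2M^{-2^{-d}}$. Summing over the cubes and adding the points removed in Step 2 proves the lemma. ∎

### 7.3. Proof of Proposition 6.2

Let $A=\operatorname{supp}\mathbf u$. Choose $S\in\mathcal K$ with $S\subseteq A$ and $u(S)=\omega(\mathbf u)$. Fix $\tau>0$ such that
$$2\tau\le\min_{l\in A}u_l,\qquad3d\tau<\chi(\mathbf u)-\omega(\mathbf u),$$
and put $\eta_0=\tau2^{-d-1}/(d+1)$.

Write $t=|\mathbf j|$. Since $m_2\le1$, we may assume that $\tau t\ge1$. For $l\in A$, we have $j_l\ge(u_l-\eta_0)t\ge\tau t$. So $M=\lfloor2^{\tau t-1}\rfloor$ satisfies $1\le M\le N_l$ for all $l\in A$.

We first check that Lemma 6.4 applies to $G[A]$. A proper coloring $\operatorname{col}:A\to S$ with $N_l\le M^2N_{\operatorname{col}(l)}$ would have $j_l\le j_{\operatorname{col}(l)}+2\tau t$, and hence $u_l\le u_{\operatorname{col}(l)}+3\tau$. Its color classes, together with the singletons outside $A$, would give $\chi(\mathbf u)\le u(S)+3d\tau<\chi(\mathbf u)$. So no such coloring exists.

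Fix the sides of the cells outside $A$. Index the cells with these sides as $Q_{\mathbf z}$, $\mathbf z\in\prod_{l\in A}[N_l]$, in the natural order. For $l\in A$, let $Q^l_{\mathbf z}$ be obtained from $Q_{\mathbf z}$ by moving its sides at the neighbors of $l$ in $A$ to their highest positions in the block. Let $\pi_l(\mathbf z)\in[0,1]$ be the average of $f$ over $Q^l_{\mathbf z}$.

Suppose that $z'_l>z_l$, and that $z'_s\ge z_s$ for all non-neighbors $s$ of $l$ in $A$. By monotonicity, $\pi_l(\mathbf z')$ is at least the average of $f$ over the upper half of $Q^l_{\mathbf z}$ in direction $l$. Lemma 6.1(c) and (a) then give
$$\pi_l(\mathbf z')\ge\pi_l(\mathbf z)+D_{\{l\}}(Q^l_{\mathbf z})\ge\pi_l(\mathbf z)+a_{Q_{\mathbf z}}.\tag{17}$$

For $0<a\le1$, divide $\{\mathbf z:a_{Q_{\mathbf z}}\ge a\}$ into at most $(2/a)^d$ classes according to the vector $(\lfloor\pi_l(\mathbf z)/a\rfloor)_{l\in A}$. By (17), each class is a $G[A]$-antichain. Apply Lemma 6.4 to each class, and average over the sides outside $A$. This shows that the fraction of cells with $a_Q\ge a$ is at most $Ca^{-d}M^{-2^{-d}}2^{-j(S)}$.

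These cells have $a_Q^2\le1$, and the others have $a_Q^2\le a\cdot a_Q$. Since $m_1\le C2^{-j(S)}$,
$$m_2\le C2^{-j(S)}\big(a+a^{-d}M^{-2^{-d}}\big).$$
Choose $a=M^{-2^{-d}/(d+1)}$, so that the bracket is at most $C2^{-2\eta_0t}$. Together with $j(S)\ge(\omega(\mathbf u)-\eta_0)t$, this proves the proposition. ∎

### 7.4. Proof of Lemma 6.5

Number the points of the $l$th side of each rectangle by $k_l=1,\dots,p_l$. Let $c_1=\min\{2^{-d}c_0,1/4\}$. Let $b_q$ vanish outside the $q$th rectangle, and on it put
$$b_q=\frac{c_1}{\sqrt P}\prod_{l=1}^d\frac{\min\{k_l,\,p_l+1-k_l\}}{p_l}.$$
Then $0\le b_q\le1/4$ and $12^{-d}c_1^2\le\|b_q\|^2\le c_1^2$. Also $|\Delta_Sb_q|\le c_1/(p_S\sqrt P)$. A difference involves points of at most $2^d$ rectangles, so $f_0+\sum_q\pm b_q\in\mathcal F_{\mathcal K}(1)$ for all choices of signs.

Give the signs the uniform prior. The $b_q$ are orthogonal, so the problem splits into $K$ independent problems of estimating $\pm\|b_q\|$ in $N(0,\sigma^2)$ noise, as in Assouad's lemma [10]. Each has Bayes risk at least a constant depending only on $c_1$, $d$ and $\sigma$. Hence $\mathfrak M\ge cK/n$. ∎
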